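# How Hard Is It to Rank Exactly from an Incomplete Pairwise Comparison Matrix?

Claude

*Autonomous unpublished manuscript*

Abstract – **The Eigenvector Method is studied for incomplete pairwise comparison matrices with a connected graph and known elements on Saaty's scale. The smallest nonzero relative difference between two of the $n$ weights is shown to be $2^{-2^{\Theta(n)}}$. The method of cyclic coordinates, started from the all-ones completion and run in exact arithmetic, may name a wrong winner for $2^{\Omega(n)}$ sweeps, while $2^{O(n)}$ sweeps always order the unequal weights correctly. Deciding whether one weight exceeds another is polynomial-time equivalent to PosSLP, the sign problem of arithmetic circuits. The hard instances have only 1/2, 1 and 2 as known elements, and their inconsistency tends to zero.**

Keywords – **Incomplete pairwise comparison matrix, eigenvalue optimization, cyclic coordinates, computational complexity**

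## I. INTRODUCTION

Weights of criteria are often computed in order to find out which criterion comes first. A pairwise comparison matrix $\mathbf A=[a_{ij}]$ of $n$ criteria satisfies $a_{ij}=1/a_{ji}>0$. Its elements are usually taken from Saaty's scale $\{1/9,\dots,1/2,1,2,\dots,9\}$. The Eigenvector Method (*EM*) uses the right Perron eigenvector as the weight vector, and measures inconsistency by $CI=(\lambda_{\max}-n)/(n-1)$ [18].

In an incomplete matrix, only the pairs forming the edges of a graph $G=(V,E)$ are compared. The missing elements are replaced by variables $\mathbf x$, and the problem

$$\lambda^*=\min\{\lambda_{\max}(\mathbf A(\mathbf x))\mid \mathbf x>\mathbf 0\}\tag{1}$$

is solved [19]. Bozóki, Fülöp and Rónyai [4,5] proved that the optimal solution $\mathbf x^*$ is unique exactly when $G$ is connected. The *EM* weight vector $\mathbf w^*$ and the $CI$ of the incomplete matrix are then those of $\mathbf A(\mathbf x^*)$. An incomplete matrix will be called *admissible* if $G$ is connected and the known elements are on Saaty's scale.

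In [4,5], the Logarithmic Least Squares Method (*LLSM*) is solved explicitly, whereas (1) is solved by the *method of cyclic coordinates*. Here this method is started from $\mathbf x=\mathbf 1$, as in [5]. A *sweep* minimizes $\lambda_{\max}$ exactly in each variable once, in an order that may change from sweep to sweep.

The two methods give the same completion for $n\le4$, but not in general [8]; see also the survey [9]. Linear convergence of coordinate descent is classical [16], and polynomial lower bounds on its rate are known for quadratic functions [20]. Geometric programs such as (1) can be solved approximately in polynomial time under suitable assumptions [13], and [13] also gives tensors whose Perron vectors need exponentially many bits. None of these results determines the cost of obtaining the correct *ranking* from (1).

The relevant benchmark is PosSLP [1]: given a sequence of operations $+,-,\times$ starting from 1, is the resulting integer positive? This problem captures the power of exact arithmetic at unit cost, and it is not known to be in NP. Conditional evidence of its hardness is given in [6]. It reduces to exact questions about semidefinite programs [21] and monotone polynomial equations [12].

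The aim of the paper is to determine, for admissible matrices, how close two unequal weights can be (Theorem 1), how many sweeps are needed to order them (Theorem 2), and the complexity of ordering them by any algorithm (Theorem 3).

## II. METHODOLOGY

Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes absolute constants whose value may change.

### Balanced form

Let a complete matrix have Perron eigenvalue $\lambda$, with right and left eigenvectors $\mathbf w$ and $\mathbf u$. Put

$$z_i=\sqrt{w_i/u_i},\quad v_i=\sqrt{w_iu_i},\quad b_{ij}=a_{ij}z_j/z_i=e^{r_{ij}}.$$

The matrix $\mathbf B=[b_{ij}]$ is its *balanced form*. It satisfies $\mathbf{Bv}=\mathbf B^T\mathbf v=\lambda\mathbf v$, so $\lambda$ is also the largest eigenvalue of the symmetric matrix $[\cosh r_{ij}]$. With the normalization $\sum v_i=\lambda$,

$$v_i=1+\lambda^{-1}\sum_j(\cosh r_{ij}-1)v_j,\qquad 1\le v_i\le\lambda,\qquad b_{ij}\le2\lambda.\tag{2}$$

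The eigenvalue is a convex function of the variables $y_{ij}=\log a_{ij}$, $i<j$ [15]. Harker's derivative formula [14] reads

$$\partial\lambda/\partial y_{ij}=2v_iv_j\sinh(r_{ij})/|\mathbf v|^2.\tag{3}$$

For an incomplete matrix, let $\mathbf B(\mathbf z)$ have the elements $a_{ij}z_j/z_i$ on the edges of $G$, and 1 elsewhere.

**Lemma 1:** If $G$ is connected, then the system

$$\mathbf B(\mathbf z)\mathbf v=\mathbf B(\mathbf z)^T\mathbf v=\lambda\mathbf v,\qquad \textstyle\sum v_i=\lambda,\qquad \mathbf v,\mathbf z>\mathbf 0\tag{4}$$

has a unique solution up to the scaling of $\mathbf z$. It satisfies $\lambda=\lambda^*$, $x^*_{ij}=z_i/z_j$ and $w_i^*\propto z_iv_i$.

*Proof:* By (3) and convexity, a completion is optimal if and only if its balanced form equals 1 at the missing positions. Hence the solutions of (4) are exactly the balanced forms of optimal completions, and the optimal completion is unique. ∎

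Stars will refer to this solution. For any other completion, put $e_{ij}=\log(x_{ij}/x^*_{ij})$ and $q_i=\log(z_i/z_i^*)$. The vector $\mathbf e$ has one coordinate for each missing pair.

**Lemma 2:** If $G$ is connected, every completion satisfies

$$|\mathbf v^*|^2(\lambda-\lambda^*)\ge\sum_{i<j}(r_{ij}-r^*_{ij})^2=\sum_{\text{missing}}(e_{ij}-q_i+q_j)^2+\sum_{E}(q_i-q_j)^2.$$

*Proof:* Start from $\lambda|\mathbf v^*|^2\ge\sum_{i,j}v_i^*v_j^*\cosh r_{ij}$ and apply

$$\cosh r\ge\cosh r^*+(r-r^*)\sinh r^*+(r-r^*)^2/2.$$

Since $r^*_{ij}=0$ on the missing pairs, the linear terms add up to $\sum_{i,j}v_i^*v_j^*(q_j-q_i)\sinh r^*_{ij}$. This is zero, because $\sum_jv_j^*\sinh r_{ij}^*=0$ by (4). Finally, $v_i^*\ge1$. ∎

For two pairs $\alpha,\beta$ of criteria, let $\chi_{\alpha\beta}$ be $1$, $1/n$ or $1/n^2$ according as they share two, one or no criteria. The row sums of $[\chi_{\alpha\beta}]$, and hence its norm, are at most 4.

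**Lemma 3:** At a complete matrix that is diagonally similar to one with elements at most $M$, the derivatives with respect to $\mathbf y$ satisfy

$$n|\partial_\alpha\partial_\beta\lambda|\le C_M\chi_{\alpha\beta},\qquad|\partial_\alpha\log(w_i/w_j)|\le C_M,$$

where $C_M=CM^{C}$.

*Proof:* These derivatives are invariant under diagonal similarity, so assume that the elements lie in $[1/M,M]$. Normalize by $\min w_i=1$ and $\mathbf u^T\mathbf w=1$. Then $n\le\lambda\le nM$, $w_i\le M^2$ and $u_i\le M^2/n$. Put $\mathbf Z=\lambda^{-1}\sum_{t\ge0}((\mathbf A/\lambda)^t-\mathbf{wu}^T)$. With subscripts denoting derivatives, the standard perturbation formulas (see [10]) are

$$\partial_\alpha\mathbf w=\mathbf{ZA}_\alpha\mathbf w,\qquad \partial_\alpha\partial_\beta\lambda=\mathbf u^T(\mathbf A_{\alpha\beta}+\mathbf A_\alpha\mathbf{ZA}_\beta+\mathbf A_\beta\mathbf{ZA}_\alpha)\mathbf w,$$

the first one up to a multiple of $\mathbf w$.

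The stochastic matrix $\mathbf S=[a_{ij}w_j/(\lambda w_i)]$ has elements between $M^{-4}/n$ and $M^3/n$. Thus the rows of $\mathbf S^{t-1}$ are within $\ell_1$-distance $2(1-M^{-4})^{t-1}$ of their limit. Each element of $\mathbf S^t$ is within $M^3/n$ times this quantity of its limit. Summation gives $|Z_{ij}|\le(M^2/n)(\delta_{ij}+3M^7/n)$. The claim follows, since $\mathbf A_\alpha$ has two nonzero elements and $\mathbf A_{\alpha\beta}=\mathbf 0$ for $\alpha\ne\beta$. ∎

**Lemma 4:** Let $n\ge3$, and let a sweep change $\mathbf e$ by $\boldsymbol\Delta$ and lower the eigenvalue from $\lambda$ to $\lambda'$. Suppose that $b_{ij}\le M$ and $|\mathbf v|^2\le D$ for all completions with eigenvalue at most $\lambda$. Then

$$|\boldsymbol\Delta|^2\le3D(\lambda-\lambda'),\qquad n|\nabla\lambda'|\le4C_M|\boldsymbol\Delta|,$$

where $\nabla\lambda'$ is the gradient in $\mathbf e$ at the end of the sweep.

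*Proof:* The step in coordinate $\alpha$ optimally completes a matrix in which only $\alpha$ is missing. Apply Lemma 2 to that matrix. Around a triangle containing $\alpha$, the three differences $r_{ij}-r_{ij}^*$ add up to $\pm\Delta_\alpha$. Hence the step lowers the eigenvalue by at least $\Delta_\alpha^2/(3D)$.

Right after this step, $\partial_\alpha\lambda=0$. The sublevel set is convex, so Lemma 3 gives $n|\partial_\alpha\lambda'|\le C_M\sum_\beta\chi_{\alpha\beta}|\Delta_\beta|$. ∎

### Layered programs

A *layered program* has layers $0,\dots,N$, each consisting of $W\ge3$ *cells*. Every layer $j\ge1$ has $4W$ *terms* $(p_1,p_2,p_3,c)$. The *factors* $p_1\ne p_2$ are cells of layer $j-1$, the *target* $p_3$ is a cell of layer $j$, and $c\in\{-1,0,1\}$. Among these terms, each cell of layer $j$ is a target exactly 4 times, and each cell of layer $j-1$ is a factor exactly 8 times.

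The cells of layer 0 have value $Y_p=1$. The value of any other cell is the sum of $cY_{p_1}Y_{p_2}$ over the terms targeting it.

A layer is *idle* if its cell $i$ is the target of four terms with factors $i+1,i+2\pmod W$ and coefficients $1,0,0,0$. Programs will start with $I$ idle layers, which keep all values equal to 1, followed by $L=N-I\ge1$ further layers. One cell $o$ of the last layer is the output.

### The matrix of a program

Certain criteria are called *hubs*. Any two hubs are compared, with result 1. A *link* $\ell$ on three distinct hubs $(h_1,h_2,h_3)$ consists of two new criteria $\ell',\ell''$ with

$$a_{\ell'h_\nu}=\omega_\nu,\qquad a_{\ell''h_\nu}=1/\omega_\nu,\qquad(\omega_1,\omega_2,\omega_3)=(2,1/2,1).$$

*Example.* The submatrix on $h_1,h_2,h_3,\ell',\ell''$ is

$$\begin{array}{|c|c|c|c|c|}\hline1&1&1&1/2&2\\\hline1&1&1&2&1/2\\\hline1&1&1&1&1\\\hline2&1/2&1&1&*\\\hline1/2&2&1&*&1\\\hline\end{array}$$

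The matrix of a program, with parameters $k,m\ge1$, is built as follows.

1. Each cell $p$ has two hubs $p^+,p^-$. Further hubs without links may be added as padding.
2. For each term and each $\sigma\in\{\pm1\}^3$, there are $1-c\sigma_1\sigma_2\sigma_3$ links on $(p_1^{\sigma_1},p_2^{\sigma_2},p_3^{\sigma_3})$.
3. For each $i$, there is a *seed* link on the plus hubs of the cells $i,i+1,i+2\pmod W$ of layer 0.
4. For each cell $p$ of layer $N$, there is a new hub $h_p$ and a *probe* link on $(p^+,p^-,h_p)$.
5. A set $J$ of $k$ new criteria, containing Criterion 1, is added, with all comparisons inside $J$ equal to 1. Moreover, $a_{1\ell'}=2$, where $\ell$ is the probe of $o$.
6. Criterion 2 is added, with $a_{2h}=2$ for $m$ of the hubs.

All other comparisons are missing. The matrix is admissible, and each hub is in at most 48 links. Without padding, its size is $n=66WN+7W+k+1$.

The parity pattern of item 2 is borrowed from the gadget of Cai, Fürer and Immerman [7]. The idea of multiplying very small numbers through the Taylor expansion of a fixed nonlinear function appears, e.g., in [17]. The difficulty here is that every comparison acts in both directions, and that all criteria interact through the completed elements.

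**Lemma 5:** There is an absolute constant $I_0$ such that the following holds whenever $I\ge L+I_0$ and $Y_o\ne0$. For some $\zeta>0$, the solution of (4) has

- $z_i^*=2\zeta$ for $i\in J$, and $z_2^*=2$;
- $v_i^*=1$ and $r^*_{ij}=0$ for $i\in J\cup\{2\}$ and all $j$;
- $z_h^*=1$ on the hubs, and $z_i^*,v_i^*=1+O(1/n)$ outside $J\cup\{2\}$.

In particular, $\lambda^*\le n+C$ and $x_{12}^*=w_1^*/w_2^*=\zeta$. Furthermore,

$$\operatorname{sign}(\zeta-1)=\operatorname{sign}Y_o,\qquad|\zeta-1|\le2^{-2^N}.$$

The implied constants are absolute.

*Proof:* Since $n\ge I_0$, the size $n$ may be assumed large.

*Step 1: reduction to the hubs.* For $\xi\in[1,2]^3$ and $0\le\eta\le1/n$, define

$$P=\sum\omega_\nu\xi_\nu,\quad Q=\sum\xi_\nu/\omega_\nu,\quad g=\sqrt{PQ}-\sum\xi_\nu,\quad F=2g+\eta g^2.$$

Subscripts of $g$ and $F$ denote partial derivatives. Both functions are symmetric in $\xi_1,\xi_2$, and $g\ge0$ by the Cauchy–Schwarz inequality. Given values $v_h$ on the hubs, evaluate these functions at the three hubs of each link $\ell$, and set

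$$\zeta_\ell=\sqrt{P/Q},\qquad z_{\ell'}=1/z_{\ell''}=\zeta_\ell,\qquad v_{\ell'}=v_{\ell''}=1+\eta g.$$

Let $\zeta$ be $\zeta_\ell$ for the probe of $o$. Put $z_h=1$ on the hubs, and define $\mathbf z,\mathbf v$ on $J\cup\{2\}$ as in the statement. Note that $2g_\nu=\omega_\nu/\zeta_\ell+\zeta_\ell/\omega_\nu-2\ge0$.

Direct substitution shows that $\mathbf B(\mathbf z)\mathbf v=\mathbf B(\mathbf z)^T\mathbf v$. A coordinate of this vector exceeds $\sum v_i$ by $g$ at $\ell'$ and $\ell''$, and by 0 on $J\cup\{2\}$. At a hub $h$ the excess is $\sum_{\ell\ni h}2v_{\ell'}g_\nu=\sum_{\ell\ni h}F_\nu$, where $\nu$ is the position of $h$ in $\ell$. Therefore (4) holds with $\lambda=1/\eta$ if $\eta\sum v_i=1$ and

$$v_h=T(\mathbf v)_h:=1+\eta\sum_{\ell\ni h}F_\nu\quad\text{for all hubs }h.\tag{5}$$

On hub vectors with coordinates in $[1,2]$, the map $T$ takes values in $[1,1+C\eta]$. It is a contraction with factor $1/2$ in the maximum norm, and its fixed point is continuous in $\eta$. The quantity $\eta\sum v_i$ is 0 at $\eta=0$ and at least 1 at $\eta=1/n$, so it equals 1 for some $\eta\in(0,1/n]$. Fix this $\eta$. The three listed assertions follow.

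Put $s_p=(v_{p^+}-v_{p^-})/2$. Then $\zeta^2-1=3s_o/Q$ with $Q\ge7/2$. It remains to find the sign and the size of $s_o$.

*Step 2: the equations for $s_p$.* Take a term with $p=p_\nu$. Let $p',p''$ be its other two cells, with corresponding signs $\sigma',\sigma''$. Evaluate $F_\nu$ at the hubs selected by $\sigma$. The mean value theorem gives

$$\sum_\sigma\sigma_\nu F_\nu=8s_pF_{\nu\nu}(\xi),\qquad\sum_\sigma\sigma'\sigma''F_\nu=8s_{p'}s_{p''}F_{123}(\xi'),\tag{6}$$

where $\xi,\xi'$ lie in the box spanned by the eight evaluation points. By (5), the term contributes $4\eta\,(s_pF_{\nu\nu}(\xi)-cs_{p'}s_{p''}F_{123}(\xi'))$ to $s_p$. By the symmetry of $F$, a probe contributes $\frac\eta2s_p(F_{11}-2F_{12}+F_{22})(\xi)$, where $\xi_1,\xi_2$ lie between $v_{p^-}$ and $v_{p^+}$, and $\xi_3=v_{h_p}$. Consequently, outside layer 0,

$$s_p=\sum_{\text{terms }\tau\ni p}c_\tau\gamma_{\tau,p}\,s_{p'}s_{p''},\qquad\gamma_{\tau,p}=-4\eta F_{123}(\xi')/D_p.\tag{7}$$

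Here $D_p=1+O(\eta)$ is 1 minus the sum of the coefficients of $s_p$ just listed.

Write $PQ=U^2-R^2$, where $U=\frac54(\xi_1+\xi_2)+\xi_3$ and $R=\frac34(\xi_1-\xi_2)$. Then $g_3=R^2/(2U^2)+O(R^4)$, which gives $g_{123}(1,1,1)=-9/196$. Hence

$$\gamma_{\tau,p}=(18/49+O(\eta))\,\eta\in[\eta/3,\eta/2].$$

Let $M_j$ be the maximum of $|s_p|$ over the layers $j,\dots,N$. Then $M_0\le1/5$, and (7) gives $M_j\le6\eta M_{j-1}^2$. With $\varepsilon=M_I$, it follows that

$$M_j\le2^{-2^j},\qquad\varepsilon\le\eta/3,\qquad M_{I+j}\le\varepsilon^{2^j}.\tag{8}$$

This proves the bound on $|\zeta-1|$.

*Step 3: uniformity within layers.* Replace all coefficients after layer $I$ by 0, keeping $\eta$ fixed. Let $\bar T$ be the resulting contraction and $\bar{\mathbf v}$ its fixed point.

Consider the vectors in which $v_{p^\sigma}$ depends only on $\sigma$ and the layer of $p$, and all $v_{h_p}$ are equal. The map $\bar T$ preserves this set. This follows from the cyclic symmetry of the seeds and the idle layers, the counts 4 and 8 in the other layers, and the symmetry of $F$. Thus $\bar{\mathbf v}$ is such a vector.

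A changed term alters a coordinate of $T(\mathbf v)$ by $\pm\eta\sum_{\sigma',\sigma''}\sigma'\sigma''F_\nu$, which is $O(\eta\varepsilon^2)$ as in (6). Therefore

$$\|\mathbf v-\bar{\mathbf v}\|_\infty\le2\|T(\mathbf v)-\bar T(\mathbf v)\|_\infty\le\varepsilon^2\quad\text{on the hubs}.\tag{9}$$

For $p$ in a layer $j\ge I$, every number between $v_{p^-}$ and $v_{p^+}$ is thus within $3\varepsilon$ of $\bar v_{p^+}$, which depends only on $j$. Substitute these values, and $\bar v_{h_p}$, for the coordinates of all evaluation points in (7). Since $F_{11}=F_{22}$ when $\xi_1=\xi_2$, the resulting coefficient for a target $p$ depends only on its layer. Hence there are $\gamma_j\in[\eta/3,\eta/2]$ such that

$$\gamma_{\tau,p}=\gamma_j(1+O(\varepsilon))\quad\text{if }p\text{ is the target of }\tau\text{ and lies in layer }I+j,\ j\ge1.\tag{10}$$

Next, $\varepsilon>0$. Otherwise $\mathbf v=\bar{\mathbf v}$ by (9), so $s_p$ is constant on each layer. If this constant is zero on an idle layer, then (7) makes it zero on the preceding layer too. All $s_p$ would therefore vanish. But then, in layer 0, equation (5) gives $2s_p=\eta(F_1+F_2+F_3)(a,a,a)$ for some $a\ge1$. This is positive, because $F(a,a,a)=a+\eta a^2/4$, a contradiction.

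*Step 4: simulation.* Let $\rho_0=\pm\varepsilon$ be a value $s_p$ of largest modulus in layer $I$, and put $\rho_j=\gamma_j\rho_{j-1}^2$. By (8), $\rho_j\ge\varepsilon^{2^{j+1}-1}>0$ for $j\ge1$. For $p$ in layer $I+j$, define $\hat Y_p=s_p/\rho_j$. In layer $I$, (9) gives $|\hat Y_p-1|\le2\varepsilon$.

For $j\ge1$, the terms of (7) in which $p$ is a factor add up to at most $4\eta\varepsilon^{3\cdot2^j}\le\varepsilon\rho_j$ in modulus. By (10),

$$\hat Y_p=\sum_{\tau\text{ targeting }p}c_\tau(1+\delta_\tau)\hat Y_{p_1}\hat Y_{p_2}+\delta_p,\qquad|\delta_\tau|\le C\varepsilon\le1,\quad|\delta_p|\le\varepsilon.$$

With this $C$, put $\Gamma_0=4C+9$ and $\Gamma_j=\Gamma_0\Gamma_{j-1}^2$. As the sum has four terms, induction gives $|Y_p|,|\hat Y_p|\le\Gamma_j$ and $|\hat Y_p-Y_p|\le\Gamma_j\varepsilon$ in layer $I+j$. Thus

$$|\hat Y_o-Y_o|\le\Gamma_0^{2^{L+1}}2^{-2^I}<1$$

if $I_0$ is large enough. Since $Y_o$ is a nonzero integer, $s_o=\rho_L\hat Y_o$ has the sign of $Y_o$. ∎

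## III. RESULTS

**Theorem 1:** Let $\delta(n)$ be the smallest positive value of $w_i^*/w_j^*-1$ over the admissible matrices of size $n$. For all sufficiently large $n$,

$$2^{-2^{Cn}}\le\delta(n)\le2^{-2^{n/200}}.$$

The upper bound holds already for matrices with known elements in $\{1/2,1,2\}$ and $CI=O(1/n)$. The lower bound also holds for every nonzero $|x_{ij}^*-1|$.

*Proof:* Fix $k$ and $m$. Take the program of width 3 whose $N=\lfloor(n-k-22)/198\rfloor$ layers after layer 0 are all idle, and pad its matrix to size $n$. For large $n$, one has $N\ge n/199$. Lemma 5 with $L=1$ and $Y_o=1$ gives the upper bound.

For the lower bound, the following form of quantifier elimination is used [2, Theorem 14.16]. Consider an existential formula over the reals with one free variable and $O(n)$ quantified variables, whose polynomials have bounded degrees and bounded integer coefficients. It is equivalent to a quantifier-free formula whose integer coefficients have $2^{O(n)}$ bits.

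Put $z_1=1$ and introduce variables for the numbers $1/z_i$. By Lemma 1, system (4) together with $(1+X)z_jv_j=z_iv_i$ is such a formula, and it defines the single point $X=w_i^*/w_j^*-1$. This point is a root of a nonzero polynomial of the quantifier-free formula, since otherwise the formula would hold on a neighbourhood of it. Cauchy's root bound gives $X=0$ or $|X|\ge2^{-2^{Cn}}$. For $x_{ij}^*-1$, use $(1+X)z_j=z_i$ instead. ∎

*Remark.* The doubly exponential gap requires both incompleteness and the Eigenvector Method. For a complete matrix on Saaty's scale, the weights are cofactors of $\lambda_{\max}\mathbf I-\mathbf A$, and the usual resultant bound separates them by $2^{-n^{O(1)}}$. For *LLSM* with known elements in $\{1/2,1,2\}$, the Laplacian system of [4,5] shows that $\log_2(w_i/w_j)$ is rational. Its denominator divides the number of spanning trees of $G$, which is at most $n^{n-2}$. In both cases, the exact ranking can be found in polynomial time.

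A small gap does not by itself make an algorithm fail, since the iterates might approach from the correct side. The next theorem shows that they can stay on the wrong side.

**Theorem 2:** Let the method of cyclic coordinates start from $\mathbf x=\mathbf 1$, with exact line searches and any order within the sweeps. Let $\mathbf w^{(t)}$ be the Perron vector after $t$ sweeps.

(i) For every sufficiently large $n$, there is an admissible matrix of size $n$, with known elements in $\{1/2,1,2\}$ and $CI=O(1/n)$, that has the following property. Whenever $n^2\le t\le2^{n/200}$, no criterion of greatest *EM* weight is ranked first by $\mathbf w^{(t)}$.

(ii) For every admissible matrix and every $t\ge2^{Cn}$, $w_i^*>w_j^*$ implies $w_i^{(t)}>w_j^{(t)}$.

*Proof of (i):* Take the matrix from the proof of Theorem 1. First a constant $m\ge8$ will be chosen, then a constant $k\ge m$, and finally $n$ is taken large. Since $\zeta>1$, the criteria of greatest weight are exactly those of $J$. The idea is that $J$ is underestimated at the start, and that this error decays more slowly than the others.

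Put

$$f(\mathbf e)=|\mathbf v^*|^2(\lambda-\lambda^*),\qquad\varphi_{ij}=1_J(i)-1_J(j),\qquad\theta=\langle\mathbf e,\boldsymbol\varphi\rangle/|\boldsymbol\varphi|^2,$$

where $\boldsymbol\varphi$ is indexed by the missing pairs. Only one known comparison leaves $J$, so $kn/2\le|\boldsymbol\varphi|^2\le kn$. Also, $n\le|\mathbf v|^2\le2n$ for every completion with $\lambda\le n+C$, because $v_i\ge1$ and $\sum(v_i-1)=\lambda-n$.

*Step 1: errors in terms of $f$.* Let $H$ be the number of hubs. Scale $\mathbf z$ so that $\mathbf q$ has mean zero on the hubs, and let $\vartheta$ be its mean on $J$. Lemma 2 gives

$$\sum_{\text{hubs}}q_h^2\le f/H,\qquad\sum_{J}(q_i-\vartheta)^2\le f/k,\qquad|q_2|\le\sqrt{f/m}+\sqrt{f/H}\le2\sqrt{f/m}.$$

Each link criterion is adjacent to a hub, and each hub to at most 96 link criteria. Hence the sum of $q_i^2$ over the link criteria is at most $2f+192f/H\le3f$. It follows that $|\mathbf q-\vartheta1_J|^2\le4f$, and the edge leaving $J$ gives $|\vartheta|\le4\sqrt f$.

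Now use the sum over the missing pairs in Lemma 2, together with the inequality $\sum_{i<j}(a_i-a_j)^2\le n|\mathbf a|^2$. This yields $|\mathbf e-\vartheta\boldsymbol\varphi|\le3\sqrt{nf}$, whence $|\theta-\vartheta|\le5\sqrt{f/k}$. In summary,

$$|\mathbf e-\theta\boldsymbol\varphi|\le3\sqrt{nf},\qquad|\mathbf e|\le7\sqrt{knf},\qquad|\theta|\le9\sqrt f,\tag{11}$$

$$|q_i-q_2-\theta|\le8\sqrt{f/m}\qquad(i\in J).\tag{12}$$

*Step 2: constants.* The matrices $\mathbf A(\mathbf 1)$ and $\mathbf B^*$ have elements at most 3 and agree on the missing pairs. On a known pair, their logarithms differ by $\log z_i^*-\log z_j^*$. This is $\pm\log2$ on $m+1$ pairs, $O(1/n)$ on $O(n)$ pairs, and zero otherwise. By (3) and the cancellation in the proof of Lemma 2, the derivative of $\lambda$ at $\mathbf B^*$ in this direction is zero. Lemma 3 and Taylor's formula therefore give $f_0\le Cm$, where subscripts count sweeps. Moreover, $\theta_0=-\log2+O(1/n)\le-1/2$.

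The completion with error $\theta\boldsymbol\varphi$ is diagonally similar to $\mathbf B^*$ with the single known comparison leaving $J$ multiplied by $e^{-\theta}$. The derivative (3) vanishes at that pair. Hence $f(\theta\boldsymbol\varphi)\le4C_M\theta^2$ with $M=3e^{|\theta|}$. In particular,

$$f(\theta\boldsymbol\varphi)\le C_*\theta^2\quad\text{for }|\theta|\le1,\tag{13}$$

with an absolute constant $C_*\ge1$. Fix $m\ge2048\,C_*$.

On the set $\{f\le f_0\}$, Lemma 2 bounds the elements of the balanced form, and (11) bounds $|\theta|$, in terms of $m$ alone. Let $\boldsymbol\Delta_t=\mathbf e_{t+1}-\mathbf e_t$. By Lemma 4 and the preceding estimates, there is a constant $K\ge1$, independent of $k$ and $n$, such that

$$|\boldsymbol\Delta_t|^2\le6(f_t-f_{t+1}),\quad|\nabla f_{t+1}|\le K|\boldsymbol\Delta_t|,\quad f(\theta_t\boldsymbol\varphi)\le K\theta_t^2,\quad f_0\le2K\theta_0^2.\tag{14}$$

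Fix $k\ge\max(m,10^5K^3)$, and put $\beta=1/(217K^2n)$.

*Step 3: the sign of $\theta$ persists.* Put $X_t=f_t/\theta_t^2$. Assume that $\theta_t<0$ and $X_t\le2K$, as is true for $t=0$. Let $d=1-f_{t+1}/f_t\in[0,1]$. By (14),

$$\frac{|\theta_{t+1}-\theta_t|}{|\theta_t|}\le\frac{|\boldsymbol\Delta_t|}{|\boldsymbol\varphi||\theta_t|}\le\sqrt{\frac{24Kd}{kn}}\le\frac{\sqrt{\beta d}}4\le\frac14.\tag{15}$$

Thus $\theta_{t+1}<0$. There are two cases.

(a) If $f_{t+1}\le2f(\theta_{t+1}\boldsymbol\varphi)$, then $X_{t+1}\le2K$. If also $|\theta_{t+1}|\le1$, then $X_{t+1}\le2C_*$ by (13).

(b) Otherwise, convexity, (11) and (14) give

$$f_{t+1}/2<f_{t+1}-f(\theta_{t+1}\boldsymbol\varphi)\le3K|\boldsymbol\Delta_t|\sqrt{nf_{t+1}}.$$

Hence $1-d\le216K^2nd$, so $d\ge\beta$. The relative change in (15) is then at most $d/4$, and

$$X_{t+1}\le\frac{1-d}{(1-d/4)^2}X_t\le(1-\beta/2)X_t.$$

By induction, $X_t\le2K$ and $\theta_t\le-2^{-t-1}$ for all $t$.

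*Step 4: the ranking.* Convexity also gives $f_{t+1}\le|\nabla f_{t+1}||\mathbf e_{t+1}|$. By (11) and (14), it follows that $f_{t+1}\le294K^2kn(f_t-f_{t+1})$. Thus $f_t$ and $|\theta_t|$ are $e^{-\Omega(n)}$ for $t\ge n^2/2$. From then on,

$$X_{t+1}\le\max\{2C_*,(1-\beta/2)X_t\},$$

so $X_t\le2C_*$ for all $t\ge n^2$.

For such $t$ and $i\in J$, (12) and the choice of $m$ give $q_i-q_2\le-\frac34|\theta_t|$. Since $r_{ij}^*=0$ for all $j$, Lemma 2 gives $r_{ij}^2\le f_t\le1$. By (2), $v_i-1\le f_t\le|\theta_t|/4$, while $v_2\ge1$. Therefore

$$\log\frac{w_i^{(t)}}{w_2^{(t)}}=\log\zeta+q_i-q_2+\log\frac{v_i}{v_2}\le2^{-2^N}-2^{-t-2}.$$

This is negative for $t\le2^{n/200}$, because $N\ge n/199$. So Criterion 2 is placed above every member of $J$. ∎

*Proof of (ii):* One may assume $n\ge3$. The initial eigenvalue is at most $9n$. By (2), Lemmas 3 and 4 apply on its sublevel set with $M=18n$ and $D=81n^2$. Lemma 2 and the connectedness of $G$ give $|\mathbf e|^2\le n^C(\lambda-\lambda^*)$. Combining these with $\lambda_{t+1}-\lambda^*\le|\nabla\lambda_{t+1}||\mathbf e_{t+1}|$, one obtains

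$$\lambda_{t+1}-\lambda^*\le n^C(\lambda_t-\lambda_{t+1}).$$

Hence $|\mathbf e_t|\le n^C\exp(-t/n^C)$. By Lemma 3, the error of each $\log(w_i^{(t)}/w_j^{(t)})$ has a bound of the same form. For $t\ge2^{Cn}$, it is smaller than the separation established in the proof of Theorem 1. ∎

The last theorem applies to arbitrary algorithms.

**Theorem 3:** For admissible matrices, deciding whether $w_1^*>w_2^*$ is equivalent to PosSLP under polynomial-time many-one reductions. The same holds for deciding whether $x_{12}^*>1$, where $a_{12}$ is missing. Both problems remain PosSLP-hard for matrices with known elements in $\{1/2,1,2\}$ and $CI=O(1/n)$.

*Proof of hardness:* Let the given computation be $R_0=1$ and $R_j=R_a\circ R_b$ for $j=1,\dots,L$, where $a,b<j$. Replacing its result $R$ by $2R-1$, one may assume that $R_L\ne0$.

Use registers $R_0,\dots,R_L$ and $U_0,\dots,U_L$, all initially 1. Each is held in a left and a right cell of every layer, so $W=4(L+1)$. After $I=L+I_0$ idle layers, layer $I+j$ makes the following assignments in both cells of each register:

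- $R_j$ receives $R_aR_b$ or $R_aU_a\pm R_bU_b$, according to the operation;
- every other $R_i$ receives $R_iU_i$;
- every $U_i$ receives $U_iU_i$.

First factors are read from left cells and second factors from right cells. Each cell is then a target at most twice and a factor at most 8 times. The numbers of unused target, left-factor and right-factor places are equal, so these places can be filled by terms with coefficient 0. The result is a layered program with $Y_o=R_L$. Its matrix, with $k=m=1$, has size $O(L^2)$, and Lemma 5 completes the reduction.

*Proof of the converse reduction:* Newton's method is combined with a separation bound, as in [1,11]. For $0\le t\le1$, replace each known element above the diagonal by $1+t(a_{ij}-1)$, keeping reciprocity. Consider the rational function

$$\Phi_t(\mathbf v,\mathbf z)=\mathbf v^T\mathbf B_t(\mathbf z)\mathbf v/|\mathbf v|^2.$$

It is invariant under the scaling of $\mathbf v$ and of $\mathbf z$, so fix $v_1=z_1=1$. Its critical point equations are $\mathbf B_t\mathbf v=\mathbf B_t^T\mathbf v=\Phi_t\mathbf v$. By Lemma 1, it has a unique positive critical point $\xi(t)=(\mathbf v,\mathbf z)$, and $\xi(0)$ is the all-ones vector.

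Near $\xi(t)$, use the relative coordinates $v_i(1+p_i)$ and $z_i(1+q_i)$, with $p_1=q_1=0$. By (2) and $\lambda\le9n$, all derivatives of $\Phi$ of order at most three in $(\mathbf p,\mathbf q,t)$ are bounded by $n^C$ when $|(\mathbf p,\mathbf q)|\le1/2$.

Put $c_{ij}=2v_iv_j\cosh(r_{ij})/|\mathbf v|^2$, so that $c_{ij}\ge2/(9n)^2$. At the critical point, the two diagonal blocks of the Hessian have the quadratic forms $-\sum_{i<j}c_{ij}(p_i-p_j)^2$ and $\sum_Ec_{ij}(q_i-q_j)^2$. The mixed blocks cancel in

$$(-\mathbf p,\mathbf q)^T\,\nabla^2\Phi_t\,(\mathbf p,\mathbf q)=\sum_{i<j}c_{ij}(p_i-p_j)^2+\sum_Ec_{ij}(q_i-q_j)^2\ge n^{-C}|(\mathbf p,\mathbf q)|^2,$$

where the last step uses the connectedness of $G$. Thus some integer $\kappa=n^C$ bounds the norms of the inverse Hessian and of the derivatives mentioned above.

Newton's method for $\nabla\Phi_t=\mathbf 0$ is invariant under affine changes of coordinates. It therefore turns a relative error $\epsilon\le\epsilon_0:=1/(2\kappa^2)$ into one of at most $\kappa^2\epsilon^2$. The implicit function theorem gives $|\frac{d}{dt}\log\xi(t)|\le\kappa^2$.

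Increase $t$ in steps of $1/(16\kappa^4)$, making one Newton step after each increase. The increase turns an error of at most $\epsilon_0/2$ into one of at most $\epsilon_0$, and the Newton step restores the bound $\epsilon_0/2$. At $t=1$, a further $j$ Newton steps reduce the error to at most $2^{-2^j}$.

Let $X$ be $w_1^*/w_2^*-1$ or $x_{12}^*-1$. Let $\delta=2^{-2^{Cn}}$ be the separation bound from the proof of Theorem 1, with $C$ an integer, so that $\delta$ is obtained by repeated squaring. Taking $j=O(n)$ yields an approximation $\tilde X$ with $|\tilde X-X|<\delta/2$. Then $X>0$ if and only if $\tilde X-\delta/2>0$.

The linear systems can be solved without branching, by Cramer's rule and polynomial-size determinant circuits [3]. Finally, divisions are removed by carrying numerators and denominators separately. The product of the last numerator and denominator is the required instance of PosSLP. ∎

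## IV. DISCUSSION

The results concern exact answers. The proof of Theorem 2(ii) shows that polynomially many sweeps give any fixed number of correct digits, and the matrices constructed above are far larger than a practical questionnaire. Theorems 1 and 2 are unconditional. Theorem 3 excludes a polynomial-time exact algorithm only if PosSLP has none. Three questions remain open.

1. How close can two unequal weights be for $n\le9$? The constant 200 has not been optimized, and the construction gives no information on small matrices.

2. How hard is it to compare $\lambda^*$ with a given rational number? This is the exact form of the inconsistency monitoring suggested in [4]. The reduction above does not settle it, because it does not place $\lambda^*$ sufficiently close to a short rational number.

3. Which graphs allow exact ranking in polynomial time? Trees and complete graphs do. An answer would add a computational criterion to the choice of the pairs to be compared.

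## V. CONCLUSION

For a connected graph and known elements on Saaty's scale, the optimal completion is unique and easy to approximate. Its weights can nevertheless differ by as little as $2^{-2^{\Theta(n)}}$. In the worst case, the method of cyclic coordinates, started from the all-ones completion, needs $2^{\Theta(n)}$ sweeps to settle on a correct winner. A polynomial-time exact ranking procedure for the incomplete Eigenvector Method exists if and only if PosSLP is solvable in polynomial time.
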